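# When Does Ignorable Information Stay Ignored? Sunspots and the Stability of Learning in Multi-Agent Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Milch and Koller showed how to delete observations from a multi-agent influence diagram so that equilibria of the smaller game remain equilibria of the original. We ask whether they also remain *stable*, in the sense of linear stability under smoothed best-response learning. Their edge removal algorithm always preserves stability, but their stronger edge addition algorithm does not.

We then settle the question when the reduced diagram has sufficient recall and the deleted observations are *sunspots*: signals unconnected to the rest of the game. A given sunspot distribution preserves stability, for all games and all smoothing penalties, exactly when certain traces along the closed walks of the relevance graph are power sums of points in a regular polygon. It follows that a diagram is immune to all sunspots if and only if every strongly connected component of its relevance graph is a single node or a simple cycle. On any other such diagram, one fair coin destabilizes some game. We also obtain complete polynomial-time graphical tests for independent sunspots, and for arbitrary sunspot networks when reliance within components is mutual. The necessity results use ordinary logit learning in simultaneous-move diagrams. In sequential diagrams they use penalties that may couple the information sets of a decision.

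## 1 Introduction

Suppose that several agents play a game repeatedly, each adjusting to the behavior of the others. An analyst who wants to predict the outcome may begin by discarding observations that seem not to matter. She solves the smaller game and checks that her solution is stable under learning. The agents, however, can still see what she discarded. If a slight dependence on it appears in their behavior, will that dependence fade or grow?

For a single agent, graphical methods for discarding observations are well developed (Lauritzen and Nilsson, 2001), and their completeness has been studied closely (van Merwijk *et al.*, 2022; Carey *et al.*, 2024). Milch and Koller (2008) extended them to multi-agent influence diagrams (MAIDs). They call a reduction *safe* if it creates no new Nash equilibria, and give two algorithms that are safe under sufficient recall. *Edge removal* repeatedly deletes observations that are useless however the other decisions are made. *Edge addition* goes further, deleting observations that are useless as long as no other decision uses them. None of these results concerns stability, and the following variant of their opening example shows that it can fail.

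**Example 1.1** (The Movie Star's Friend). *A movie star, his friend and a robot simultaneously choose restaurants $s,f,r\in\{\pm1\}$. Their utilities are $s(f-r)$, $fs$ and $rs$. The star and the friend, but not the robot, see which restaurant has the prettier sign, a fair coin $X\in\{\pm1\}$. Edge addition deletes both observations of $X$.*

*In the reduced game, logit learning with precision $\beta$ moves the three mean actions according to*
$$\dot x=\tanh(\beta(y-z))-x,\qquad \dot y=\tanh(\beta x)-y,\qquad \dot z=\tanh(\beta x)-z .$$
*The difference $y-z$ decays exponentially, so every trajectory converges to uniform play, whatever $\beta$ is. In the original game, the profiles with conditional mean actions $xX$, $yX$ and $0$ form an invariant set, on which*
$$\dot x=\tanh(\beta y)-x,\qquad \dot y=\tanh(\beta x)-y .$$
*For $\beta>1$, uniform play is unstable. From any $x=y>0$, however small, the star and his friend learn to meet by using the sign.*

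The instability disappears if the robot can see the sign too. It also cannot occur if the three agents depend on one another in a ring, whatever correlated extraneous signals they receive. Our main result, Theorem 4.3, explains these facts. Assuming sufficient recall, it determines exactly which distributions of extraneous signals preserve stability in every game on a given diagram. Section 5 derives graphical criteria from it.

That learning can lead agents to believe in sunspots is known from macroeconomics (Woodford, 1990), where robustness to extra regressors is studied as *strong E-stability* (Evans and Honkapohja, 2001). Koch (2008) studies evolutionary stability in games with correlation devices. In matrix theory, Kraaijevanger (1991) relates diagonal stability of a fixed matrix to its Hadamard products with positive semidefinite matrices, which is close to fixing the game and varying the signals. We instead fix the signals and vary the game. To our knowledge, no characterization of this kind was known, even for simultaneous-move games.

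## 2 Multi-Agent Influence Diagrams and Learning

A *skeleton* $\mathcal G$ (Koller and Milch, 2003) is a directed acyclic graph of chance, decision and utility nodes. Utility nodes are leaves, and each decision or utility node belongs to an agent. A *parameterization* chooses finite domains, conditional probability distributions (CPDs) for the chance nodes, and utility functions. Together these form a MAID $\mathcal M$. As in (van Merwijk *et al.*, 2022), the domains belong to the parameterization. We take chance CPDs to be strictly positive.

For a decision $D$, write $Fa(D)=Pa(D)\cup\{D\}$. Let $U_D$ be the total utility of its owner, and $\mathit{RelUtils}(D)$ the owner's utility nodes that descend from $D$. We say that $D$ *relies on* another decision $E$ if a new parent $\widehat E$ of $E$ would have an active path to $\mathit{RelUtils}(D)$ given $Fa(D)$. The *relevance graph* $\mathit{Rel}(\mathcal G)$ has an edge $E\to D$ in that case. The skeleton has *sufficient recall* if each agent's decisions induce an acyclic subgraph of $\mathit{Rel}(\mathcal G)$. It is *simultaneous* if no decision is an ancestor of another.

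A *component* is a maximal strongly connected subgraph of the relevance graph. It is *nontrivial* if it has at least two nodes. The *period* $p$ of a nontrivial component is the greatest common divisor of its cycle lengths. Its nodes split into $p$ *cyclic classes*, with every edge leading from one class to the next. For all large $n$, each node starts a closed walk of length $np$ that visits the whole component.

Given a fully mixed strategy profile $\sigma$, define the table
$$Q^\sigma_D(s,d)=\mathbb E_\sigma[U_D\mid Pa(D)=s,\ D=d].$$
Two tables are *equivalent* if they differ by a function of $s$. Replacing $U_D$ by the sum of $\mathit{RelUtils}(D)$ gives an equivalent table.

We use smoothed best responses (Fudenberg and Levine, 1998; Hofbauer and Sandholm, 2002). A *penalty* $h_D$ is a continuous function on the decision rules for $D$. On fully mixed rules it is smooth with positive definite Hessian, and its gradient norm tends to infinity at the boundary. The *response* to a table $Q$ is
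$$r_D(Q)=\arg\max_\delta\Big\{\sum_{s,d}\delta(d\mid s)\,Q(s,d)-h_D(\delta)\Big\}.$$
It is fully mixed, smooth in $Q$, and the same for equivalent tables. The penalty $\beta^{-1}\sum_{s,d}\delta(d\mid s)\log\delta(d\mid s)$ gives the *logit* response. A general penalty need not be a sum over the information sets $s$.

Let $T_D$ be the space of tables $\eta$ with $\sum_d\eta(s,d)=0$ for all $s$. The derivative $R_D$ of $r_D$ is orthogonal projection onto $T_D$, followed by the inverse Hessian of $h_D$. At any one table we may prescribe both an arbitrary fully mixed response and an arbitrary symmetric positive definite $R_D$ on $T_D$. To do so, take a small multiple of the logit penalty and add a suitable convex quadratic and a linear term.

The *learning dynamics* are $\dot\sigma_D=r_D(Q^\sigma_D)-\sigma_D$. Let $J$ be the Jacobian of the response map $\sigma\mapsto(r_D(Q_D^\sigma))_D$ at a rest point. The rest point is *stable* if every eigenvalue of $J$ has real part less than $1$, and *unstable* if some eigenvalue has real part greater than $1$. We use the same words for the matrix itself. Differentiating the conditional expectation gives the blocks of $J$:
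$$J_{DE}=R_DA_{DE},\qquad (A_{DE}\,\eta)(s,d)=\operatorname{Cov}_\sigma\!\big(U_D,\ \eta/\sigma_E\ \big|\ s,d\big). \tag{1}$$
Here $\eta\in T_E$, and $\eta/\sigma_E$ is viewed as a function of $Fa(E)$. Clearly $J_{DD}=0$. If $D$ does not rely on $E$, then the law of $\mathit{RelUtils}(D)$ given $Fa(D)$ does not depend on $\sigma_E$, so $J_{DE}=0$. Thus $J$ is block triangular, with one diagonal block $J_K$ for each component $K$.

## 3 Reductions and Dynamic Safety

A *reduction* $\mathcal G'$ of $\mathcal G$ is obtained by deleting edges into decisions. Primes mark objects belonging to the reduction. A penalty for $\mathcal G'$ extends to $\mathcal G$ by summing over the values of the deleted parents. The agent then applies the same response function separately for each such value, so his learning rule has no built-in preference for using the deleted information.

**Definition 3.1.** *A reduction $\mathcal G'$ of $\mathcal G$ is* dynamically safe *if, for every parameterization and all penalties for $\mathcal G'$, every stable rest point of $\mathcal M'$ is a stable rest point of $\mathcal M$.*

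Dynamic safety is transitive. This lets us treat edge removal one step at a time. A step deletes a set $\boldsymbol X\subseteq Pa(D)$ that is d-separated from $\mathit{RelUtils}(D)$ given $Fa(D)\setminus\boldsymbol X$.

**Proposition 3.2.** *Every reduction obtained by edge removal is dynamically safe.*

*Proof.* Consider one step. For every fully mixed profile of $\mathcal M$, the table $Q_D^\sigma$ is equivalent to one that does not depend on $\boldsymbol X$. So the response map of $\mathcal M$ takes its values among the profiles of $\mathcal M'$, and on those profiles it agrees with the response map of $\mathcal M'$. Hence rest points are preserved, and the range of $J$ lies in an invariant subspace on which $J$ acts as $J'$. The two matrices have the same nonzero eigenvalues. $\square$

Some deletions beyond the reach of edge removal are also easy to justify.

**Proposition 3.3.** *Suppose that in each component $K$ of $\mathit{Rel}(\mathcal G)$, all decisions lose the same set $\boldsymbol X_K$ of parents. Suppose also that for all $D,E\in K$, the set $\boldsymbol X_K$ is d-separated in $\mathcal G'$ from $\mathit{RelUtils}_{\mathcal G}(D)\cup(Fa'(E)\setminus Fa'(D))$ given $Fa'(D)$. Then $\mathcal G'$ is dynamically safe.*

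*Proof.* Compute the tables using $\mathit{RelUtils}_{\mathcal G}(D)$. At a profile of $\mathcal M'$, conditioning on $\boldsymbol X_K=x$ leaves $Q_D$ unchanged, so rest points are preserved. For $D,E\in K$, the covariance in (1) at $\boldsymbol X_K=x$ equals the reduced covariance for the direction $\eta(x,\cdot)$. So $J_K$ is a direct sum of copies of $J'_K$, one for each $x$. Both Jacobians are block triangular with respect to the components of $\mathit{Rel}(\mathcal G)$. $\square$

In the Road example of (Milch and Koller, 2008), the components are the rows of plots. In the reduced skeleton, the buildings in row $k-1$ separate earlier buildings from the families and utilities of row $k$. So the exponential saving obtained there is dynamically safe.

## 4 An Exact Criterion for Sunspots

### 4.1 Echoes

We now consider information that has no connection to the game except that agents can see it.

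**Definition 4.1.** *$\mathcal G'$ is a* sunspot reduction *of $\mathcal G$ if there is a set $\mathcal S$ of chance nodes, the* sunspots, *such that every deleted edge starts in $\mathcal S$ and no edge of $\mathcal G'$ joins $\mathcal S$ to its complement.*

Such a reduction is an edge addition fixpoint in the sense of Milch and Koller: if we restore the sunspot parents of a single decision $D$, then $Fa(D)$ blocks their paths to the utilities.

A parameterization splits into a *device* on $\mathcal S$, as in (Aumann, 1974), and a *base game* on the other nodes. A device is *harmless* if the requirement of Definition 3.1 holds for it with every base game and all penalties. Thus $\mathcal G'$ is dynamically safe exactly when every device is harmless.

Fix a device. For $S\subseteq\mathcal S$, let $L^2(S)$ be the space of functions of $S$, and let $P_S=\mathbb E[\,\cdot\mid S]$ be the orthogonal projection onto it. Write $S_D$ for the sunspots that $D$ observes in $\mathcal G$, and $P_D$ for $P_{S_D}$.

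**Definition 4.2.** *Let $w=(D_0,D_1,\dots,D_n=D_0)$ be a closed walk in $\mathit{Rel}(\mathcal G')$, of length $|w|=n\geq 1$. Let $P(w)$ be the operator $P_{D_n}\cdots P_{D_1}$ on $L^2(S_{D_0})$. The* echo *of $w$ is*
$$\tau(w)=\operatorname{tr}P(w)=\sum_{t_1,\dots,t_n}\ \prod_{i=1}^n\Pr\big(S_{D_{i-1}}=t_{i-1}\mid S_{D_i}=t_i\big),\qquad t_0=t_n .$$

The echo measures how much dependence on the sunspots survives when each decision on $w$ tries to predict the previous one. It does not depend on where the walk is started.

Let $\Pi_p\subset\mathbb C$ be the convex hull of $0$ and the $p$-th roots of unity. So $\Pi_1=[0,1]$, $\Pi_2=[-1,1]$, and $\Pi_p$ is a regular $p$-gon for $p\ge3$.

**Theorem 4.3.** *Let $\mathcal G'$ be a sunspot reduction of $\mathcal G$, and assume that $\mathcal G'$ has sufficient recall. For any device, the following are equivalent.*

*(a) The device is harmless.*

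*(b) For every nontrivial component $K$ of $\mathit{Rel}(\mathcal G')$, of period $p$, there are $\zeta_1,\dots,\zeta_m\in\Pi_p$ such that*
$$\tau(w)=\zeta_1^{|w|}+\dots+\zeta_m^{|w|}\qquad\text{for every closed walk } w\text{ in }K. \tag{2}$$

*(c) For every base game, all penalties, and every rest point of $\mathcal M'$, the spectra of $J$ and $J'$ have the same convex hull.*

*If these conditions fail, then for some base game and penalties, a stable rest point of $\mathcal M'$ is unstable in $\mathcal M$. If $\mathcal G'$ is simultaneous, those penalties can be taken to be logit.*

**Example 4.4** (Three Forecasters). *Three agents each make one decision, and each relies on the other two, so $p=1$. Each sees a private uniform signal in $\{\pm1\}$. The echo of a walk is $1$ plus the product of the correlations along it. Two-step walks show that a harmless device must have correlations of equal magnitude. If all three equal $\rho$, then $\tau(w)=1+\rho^{|w|}$, and the device is harmless exactly when $\rho\ge0$.*

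Condition (c) implies (a) because a half-plane is convex. We prove the other two implications in turn.

### 4.2 Sufficiency

*Proof that (b) implies (c).* Under a profile of $\mathcal M'$, the sunspots are independent of all other nodes. So rest points of $\mathcal M'$ are rest points of $\mathcal M$. The tangent space at $D$ is $T'_D\otimes L^2(S_D)$, and applying (1) to a direction $\eta\otimes f$ gives
$$J_{DE}=J'_{DE}\otimes P_D|_{L^2(S_E)}. \tag{3}$$
Constant functions $f$ give an invariant subspace on which $J$ acts as $J'$. So every eigenvalue of $J'$ is an eigenvalue of $J$.

For the other direction, let $C$ be the convex hull of the spectrum of $J'$. It contains $0$, because $\operatorname{tr}J'=0$. By (3), both matrices are block triangular with respect to the components of $\mathit{Rel}(\mathcal G')$. Trivial components have zero blocks. For a nontrivial component $K$, let $J'(w)$ be the product of the blocks of $J'$ along $w$. Summing over closed walks in $K$,
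$$\operatorname{tr}J_K^n=\sum_{|w|=n}\tau(w)\operatorname{tr}J'(w)=\Big(\sum_j\zeta_j^n\Big)\operatorname{tr}(J'_K)^n\qquad(n\ge1). \tag{4}$$
Power sums determine nonzero eigenvalues. So the nonzero eigenvalues of $J_K$ are the nonzero products $\zeta_j\mu$, where $\mu$ is an eigenvalue of $J'_K$.

Let $\omega$ be a $p$-th root of unity. Scaling the $i$-th cyclic class by $\omega^i$ conjugates $J'_K$ to $\omega J'_K$, so $\omega\mu$ is an eigenvalue whenever $\mu$ is. Therefore $\zeta_j\mu\in\mu\Pi_p\subseteq C$. $\square$

### 4.3 Test Games

For necessity we need games with prescribed spectra. We use the parity coding of active paths that is standard in completeness proofs (Everitt *et al.*, 2021; van Merwijk *et al.*, 2022).

Take a path that is active given a set $Z$, with endpoints outside $Z$. At each collider outside $Z$, insert a detour down a shortest directed path to $Z$ and back. The result is a walk whose colliders lie in $Z$ and whose other nodes do not. Give each occurrence of a node on the walk its own sign. This sign is the product of the signs of the neighbors on the walk that point to it, or a fresh fair coin if there are none.

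If the walk has $k$ colliders, it has $k+1$ coins $g_0,\dots,g_k$. The end signs are $g_0$ and $g_k$, and the collider signs are $g_{i-1}g_i$. Hence:

> **(P)** The product of the end signs equals the product of the collider signs. Each end sign is fair and independent of the tuple of collider signs.

A *test graph* is a finite directed graph whose vertices $v$ are labeled with decisions $\varphi(v)$, so that each arc maps to an edge of $\mathit{Rel}(\mathcal G')$. Each arc $u\to v$ has a real weight $W_{vu}$, and the other entries of the matrix $W$ are zero. Let $W^P$ be the operator on $\bigoplus_vL^2(S_{\varphi(v)})$ with blocks $W_{vu}P_{\varphi(v)}$.

**Lemma 4.5.** *Assume that $\mathcal G'$ has sufficient recall, and that some test graph has $W$ stable and $W^P$ unstable. Then for some base game and penalties, a stable rest point of $\mathcal M'$ is unstable in $\mathcal M$. If $\mathcal G'$ is simultaneous, logit penalties suffice.*

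*Proof.* All parents and families below are taken in $\mathcal G'$. We first build a model with zero probabilities and then perturb it.

*The model.* Consider an arc $e:u\to v$, with $E=\varphi(u)$ and $D=\varphi(v)$. Choose a path from $\widehat E$ to some $U\in\mathit{RelUtils}(D)$ that is active given $Fa(D)$, and code it as above. The coin $a_e$ of $\widehat E$ is tossed at $E$, and can be read off from $Fa(E)$. The walk avoids $D$, since a parent of $D$ next to $D$ on the walk would be a noncollider in $Fa(D)$. So the product $o_e$ of the collider signs is a function of $Pa(D)$. By (P), the sign that reaches $U$ is $a_eo_e$.

Toss another coin $c_e$ at $D$ and copy it along a directed path to $U$. Let $U$ contain a term equal to $W_{vu}$ times the product of the two arriving signs. With $b_e=c_eo_e$, this term equals $W_{vu}a_eb_e$.

Do this independently for all arcs. The value of a chance or decision node outside $\mathcal S$ is the tuple of signs that it carries, and a utility node is the sum of its terms. This specifies chance CPDs and a profile $\sigma^0$. Write $\mathbb E^0$ for expectation in this model. The construction has three properties:

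1. All the $a_e$ and $b_e$ are independent fair signs.
2. For $e$ as above, $b_e$ is a function of $Fa(D)$, while $a_e$ is independent of $Fa(D)$, by (P).
3. $a_e$ has mean zero given $Pa(E)$, and $b_e$ has mean zero given $Pa(D)$.

For each vertex $v$, define a function of $Fa(\varphi(v))$ by
$$\xi_v=\sum_{e\text{ into }v}b_e+\sum_{e\text{ out of }v}a_e .$$
We claim that if $D=\varphi(v)$ relies on $E=\varphi(u)$, then
$$\mathbb E^0\big[\xi_v\,\xi_u\,\big(U_D-\mathbb E^0[U_D\mid Fa(D)]\big)\big]=W_{vu}. \tag{5}$$
Every sign is a product of coins, so each product $a_eb_e$ is either a function of $Fa(D)$ or has conditional mean zero given $Fa(D)$. Centering $U_D$ therefore just deletes some of its terms. By property 1, $\mathbb E^0[\xi_v\xi_ua_eb_e]$ is $1$ if $e$ joins $u$ and $v$, and $0$ otherwise. The term of an arc $u\to v$ survives centering, by property 2. The term of an arc $v\to u$ belongs to the owner of $E$. If that arc exists, then $D$ and $E$ rely on each other, so their owners differ by sufficient recall. This proves (5).

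*The penalties.* For $D=\varphi(v)$, put $\eta_v(s,d)=\sigma^0_D(d\mid s)\,\xi_v(s,d)$ on instantiations of positive probability, and $\eta_v=0$ elsewhere. By property 3, $\eta_v\in T'_D$. Since all signs are products of fair coins, the possible values of $Pa(D)$ have a common probability $\kappa_D$. Define
$$R^0_D=\kappa_D\sum_{\varphi(v)=D}\eta_v\eta_v^{\mathsf T}.$$

Mix each CPD of the base game, and each rule of $\sigma^0$, with weight $\gamma>0$ of the uniform distribution. Call the resulting profile $\sigma^\gamma$, and let $A^\gamma$ be given by (1) in the reduced game. Suppose for the moment that the response derivatives are $R^0_D$. Matrices $BC$ and $CB$ have the same nonzero eigenvalues. So by (1) and (3), the nonzero eigenvalues of $J'$ and $J$ are those of $W_\gamma$ and $W_\gamma^P$, where
$$(W_\gamma)_{vu}=\kappa_D\,\eta_v^{\mathsf T}A^\gamma_{DE}\,\eta_u,\qquad D=\varphi(v),\ E=\varphi(u).$$
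If $D$ does not rely on $E$, this entry is zero, as is $W_{vu}$. Otherwise it tends to the left side of (5) as $\gamma\to0$, because $\eta_v$ and $\eta_u$ are supported on instantiations whose probabilities stay positive. Hence $W_\gamma\to W$.

Stability and instability are open conditions. So for small $\gamma$, and then for small $\varepsilon>0$, the derivatives $R^0_D+\varepsilon I$ make $J'$ stable and $J$ unstable. As noted in Section 2, there are penalties for which $\sigma^\gamma$ is a rest point with these derivatives.

*The simultaneous case.* Here a simpler game works. The walk for an arc has no colliders, since the first one would make $E$ an ancestor of $D$. So both $E$ and $D$ reach $U$ by directed paths through chance nodes. Their owners differ, because otherwise each would rely on the other.

Let the action at each decision $D$ be a tuple of signs $(x_v)_{\varphi(v)=D}$. For each arc $u\to v$, send $x_u$ and $x_v$ along the two paths, flipping each independently with probability $1/4$ at every chance node. Scale the product of the arriving signs so that its expectation given the actions is $W_{vu}x_ux_v$, and add it to $U$. No parent of a decision carries a sign. So in $\mathcal M$, the table $Q_D$ is equivalent to
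$$\sum_{\varphi(v)=D}x_v\sum_uW_{vu}P_Dm_u,\qquad m_u=\mathbb E[x_u\mid S_{\varphi(u)}].$$
The logit response with $\beta=1$ depends only on the means $m_u$, and replaces $m_v$ by $\tanh(\sum_uW_{vu}P_{\varphi(v)}m_u)$. Uniform play is a rest point, and there the nonzero eigenvalues of $J'$ and $J$ are those of $W$ and $W^P$. $\square$

### 4.4 Necessity

We need only one kind of test graph. Given closed walks $w_1,\dots,w_r$ from a decision $D_0$, and reals $\alpha_1,\dots,\alpha_r$, the *flower* has a root labeled $D_0$ and $r$ cycles that meet only at the root. The $i$-th cycle is labeled by $w_i$. Its first arc has weight $\alpha_i$ and its other arcs have weight $1$. Solving the eigenvector equation along each cycle shows that, for $\lambda\neq0$,
$$\begin{aligned}\lambda\text{ is an eigenvalue of }W&\iff \textstyle\sum_i\alpha_i\lambda^{-|w_i|}=1,\\ \lambda\text{ is an eigenvalue of }W^P&\iff \textstyle\sum_i\alpha_i\lambda^{-|w_i|}P(w_i)\text{ has eigenvalue }1.\end{aligned} \tag{6}$$

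*Completion of the proof of Theorem 4.3.* Assume that no test graph has $W$ stable and $W^P$ unstable. We derive (b). By Lemma 4.5, this proves both that (a) implies (b) and the last two assertions of the theorem. Fix a nontrivial component $K$ of period $p$.

*Step 1: if closed walks $w_1,w_2$ have the same start and the same length $n$, then $P(w_1)-P(w_2)$ is nilpotent.* Take their flower with weights $\alpha$ and $-\alpha$. By (6), $W$ has no nonzero eigenvalue, so it is stable. Suppose that $P(w_1)-P(w_2)$ has an eigenvalue $\nu\ne0$. Then every $n$-th root of $\alpha\nu$ is an eigenvalue of $W^P$. Choose the sign of $\alpha$ so that $\operatorname{Re}(\alpha\nu)\ge0$, and take $|\alpha|$ large. The principal root then has real part greater than $1$, a contradiction.

In particular, closed walks of equal length that share a node have equal echoes.

*Step 2: equation (2) holds for some complex numbers $\zeta_j$.* Fix $D_0\in K$. For a large integer $a$, choose closed walks $w_1,w_2$ from $D_0$, of lengths $ap$ and $(a+1)p$, that each visit all of $K$. Put $B=P(w_1)$ and $C=P(w_2)$.

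Words in $B$ and $C$ correspond to concatenations of these walks. So Step 1 gives $\operatorname{tr}(F(BC-CB))=0$ for every word $F$, and hence for every noncommutative polynomial $F$ in $B$ and $C$. All powers of $F(BC-CB)$ have this same form, so $F(BC-CB)$ is nilpotent. By McCoy's theorem (McCoy, 1936), two complex matrices with this property can be triangularized simultaneously.

Let $x_j$ and $y_j$ be the resulting diagonal entries of $B$ and $C$. By Step 1, $B^{a+1}-C^a$ is nilpotent, so $x_j^{a+1}=y_j^a$. Discard the indices with $x_j=y_j=0$. For the others, let $\zeta_j$ be a $p$-th root of $y_j/x_j$. Then $x_j=\zeta_j^{ap}$ and $y_j=\zeta_j^{(a+1)p}$, so (2) holds for all concatenations of $w_1$ and $w_2$.

Now let $w$ be any closed walk in $K$. For all large $k$, some such concatenation has length $k|w|$, and it shares a node with $w$. Step 1 gives
$$\operatorname{tr}P(w)^k=\sum_j\big(\zeta_j^{|w|}\big)^k\qquad\text{for all large }k.$$
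By Vandermonde's determinant, two finite multisets of nonzero numbers whose power sums eventually agree are equal. So the identity also holds for $k=1$.

*Step 3: each $\zeta_j$ lies in $\Pi_p$.* Suppose that $\zeta=\zeta_j$ does not. Since $\Pi_p$ is compact, convex and contains $0$, there is $\mu\in\mathbb C$ with
$$\operatorname{Re}(\mu\zeta)>1,\qquad \operatorname{Re}(\mu\omega)<1\quad\text{whenever }\omega^p=1 .$$
We build a stable flower that has $\mu$ as an eigenvalue. Choose $n_0$ such that for every $n\ge n_0$ there is a closed walk $w^{(n)}$ of length $np$ from $D_0$. Define the real polynomials
$$g(t)=(1-\mu^pt)(1-\bar\mu^pt),\qquad \ell(t)=\sum_{k=1}^{n_0-1}\frac{\mu^{pk}+\bar\mu^{pk}}{k}\,t^k .$$
Then $g\,e^{\ell}\equiv1\pmod{t^{n_0}}$. Since $e^\ell$ never vanishes, it has a Taylor polynomial $q$ of order at least $n_0$ with no zeros in the closed unit disc. Write
$$g(t)q(t)=1-\sum_{n\ge n_0}\alpha_nt^n,$$
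and take the flower on the walks $w^{(n)}$ with these finitely many nonzero weights.

By (6), the nonzero eigenvalues of $W$ are the solutions of $g(\lambda^{-p})q(\lambda^{-p})=0$. Those coming from $g$ are the numbers $\mu\omega$ and their conjugates. Those coming from $q$ have $|\lambda|<1$. So $W$ is stable and has $\mu$ as an eigenvalue.

Closed walks in the flower map to closed walks in $K$. So Step 2 gives $\operatorname{tr}(W^P)^n=(\sum_j\zeta_j^n)\operatorname{tr}W^n$, exactly as in (4). Hence $\mu\zeta$ is an eigenvalue of $W^P$, and $W^P$ is unstable, a contradiction. $\square$

Condition (b) is decidable for a device with rational probabilities. For any one cycle $w$, the nonzero numbers $\zeta_j^{|w|}$ must be the nonzero eigenvalues of $P(w)$. This leaves finitely many candidate lists of algebraic numbers. For each list, (2) asserts the equivalence of two finite weighted automata, which is decidable (Schützenberger, 1961).

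## 5 Graphical Criteria

We now quantify over devices as well. Throughout this section, $\mathcal G'$ is a sunspot reduction of $\mathcal G$, and components are those of $\mathit{Rel}(\mathcal G')$.

### 5.1 Cyclic Classes

The polygon in Theorem 4.3 came from the rotational symmetry of the game's spectrum. The same polygon constrains products of projections. The next lemma is known in closely related forms, for numerical ranges (Swartworth *et al.*, 2023) and for Bargmann invariants (Li and Tan, 2024; Pratapsi *et al.*, 2025; Xu, 2025). We include a short proof.

**Lemma 5.1.** *If $P_1,\dots,P_p$ are orthogonal projections and $\zeta^p$ is an eigenvalue of $P_p\cdots P_1$, then $\zeta\in\Pi_p$.*

*Proof.* Assume $\zeta\ne0$. Let $x_0$ be an eigenvector and put $x_k=\zeta^{-1}P_kx_{k-1}$, so that $x_p=x_0$. Since $P_kx_k=x_k$,
$$\langle x_{k-1},x_k\rangle=\langle P_kx_{k-1},x_k\rangle=\zeta\|x_k\|^2 .$$
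Summing over $k$ gives $\zeta=\langle Vx,x\rangle/\|x\|^2$, where $x=(x_1,\dots,x_p)$ and $V$ is the cyclic shift. As $V$ is unitary and $V^p=I$, this is a convex combination of $p$-th roots of unity. $\square$

**Corollary 5.2.** *If decisions in the same cyclic class of a nontrivial component always observe the same sunspots, then $\mathcal G'$ is dynamically safe.*

*Proof.* Let $P_1,\dots,P_p$ be the projections of the successive classes. Every closed walk has $\tau(w)=\operatorname{tr}(P_p\cdots P_1)^{|w|/p}$. Choosing one $p$-th root of each eigenvalue gives (b), by Lemma 5.1. The argument of Section 4.2, which does not use sufficient recall, completes the proof. $\square$

Public sunspots are therefore always harmless. If a component consists of two camps, each relying only on the other, then each camp may have its own signal, with arbitrary correlation between the two.

### 5.2 Independent Sunspots and Immunity

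**Theorem 5.3.** *Suppose that $\mathcal G'$ has sufficient recall and that there are no edges between sunspots. Then $\mathcal G'$ is dynamically safe if and only if every sunspot observed by all the decisions on some cycle of $\mathit{Rel}(\mathcal G')$ is observed throughout that cycle's component.*

*Proof.* By independence, $P_SP_{S'}=P_{S\cap S'}$. So $\tau(w)$ is the number of joint values of the sunspots observed by every decision on $w$. Under the stated condition, this is the same integer $m$ for all closed walks in a component, and (b) holds with $\zeta_1=\dots=\zeta_m=1$.

Otherwise, let the offending sunspot be a fair coin and let the others be constant. Repetitions of the cycle have echo $2$. Repetitions of a closed walk visiting the whole component have echo $1$. These can be chosen to have equal lengths, so (2) fails. $\square$

To apply the test, one checks that each sunspot's observers within each component either fill the component or induce an acyclic graph. In Example 1.1, the star and his friend form a cycle that omits the robot.

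Call a skeleton *immune* if, however we attach a network of sunspots to its decisions, deleting the new observations is dynamically safe.

**Theorem 5.4.** *A skeleton with sufficient recall is immune if and only if every nontrivial component of its relevance graph is a simple directed cycle. If it is not immune, then showing one fair coin to some of its decisions makes a stable rest point unstable, for some base game and penalties. For a simultaneous skeleton, logit penalties suffice.*

*Proof.* The cyclic classes of a simple cycle are single nodes, so Corollary 5.2 applies to every attachment. In any other nontrivial component, take a shortest cycle. It has no chords, so it must omit a node of the component. Show a coin to the decisions on this cycle. As in the proof of Theorem 5.3, condition (2) fails, and Theorem 4.3 supplies the game. $\square$

### 5.3 Mutual Reliance

Finally, we allow an arbitrary sunspot network, but assume that every edge within a component is accompanied by its reverse. A nontrivial component then has two cyclic classes if it is bipartite, and one otherwise.

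For adjacent decisions $D,E$ in a component, let $M(D,E)$ consist of those $X\in S_D$ that either belong to $S_E$ or are d-connected to $S_E\setminus S_D$ given $S_D\setminus\{X\}$. These are the observations of $D$ that help to predict those of $E$, and they can be found in polynomial time. By the intersection property of d-separation, $M(D,E)$ separates the rest of $S_D$ from $S_E\setminus S_D$. Hence
$$P_DP_E=P_{M(D,E)}P_E . \tag{7}$$
This identity also holds for devices with zero probabilities.

**Theorem 5.5.** *Suppose that $\mathcal G'$ has sufficient recall and that reliance within components is mutual. Then $\mathcal G'$ is dynamically safe if and only if, in every nontrivial component, $M(D,E)$ depends only on the cyclic class of $D$.*

*Proof.* Suppose that the condition holds, and write $M_D=M(D,E)$. By (7) and its adjoint, $P_DP_E=P_{M_D}P_E=P_DP_{M_E}$. Multiplying on the left by $P_{M_D}$ gives $P_DP_E=P_{M_D}P_{M_E}$. By idempotence, an echo is the trace of the product of the factors $P_{D_i}P_{D_{i-1}}$. So the echoes are unchanged if each $D$ observes only $M_D$, and (b) follows as in Corollary 5.2.

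Conversely, suppose that every device is harmless. Let $D$ and $D'$ be neighbors of $E$ in a component. Put $\Gamma=P_EP_DP_E$ and $\Gamma'=P_EP_{D'}P_E$. Closed walks of length four give $\operatorname{tr}\Gamma^2=\operatorname{tr}\Gamma\Gamma'=\operatorname{tr}\Gamma'^2$. Thus $\operatorname{tr}(\Gamma-\Gamma')^2=0$, and $\Gamma=\Gamma'$ because both are self-adjoint. That is,
$$\|P_Df\|=\|P_{D'}f\|\qquad\text{for every function }f\text{ of }S_E. \tag{8}$$
Both sides are continuous in the CPDs up to the boundary, so (8) also holds for devices with zero probabilities.

Every $X\in M(D,E)$ has a *witness*: a device, possibly with zero probabilities, and a function $f$ of $S_E$ such that
$$\|P_Df\|=1,\qquad P_{S_D\setminus\{X\}}f=0 .$$
If $X\in S_E$, let $f=X$ be a fair sign and let the other sunspots be constant. Otherwise, take a walk as in Section 4.3 from $X$ to $S_E\setminus S_D$, with $Z=S_D\setminus\{X\}$, and start it at its last visit to $X$. Code it by parities and let $f$ be its final sign. Property (P) gives both equations. In this second case, $X$ can also be made constant without changing the joint law of the other sunspots: if the next node on the walk uses the coin of $X$, it can toss that coin itself.

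We first show that $M(D,E)=M(D',E)$. Suppose that $X$ lies in the first set but not the second, and take its witness. If $X\in S_E$, then $X\notin S_{D'}$, so $P_{D'}f=0$, contradicting (8). If $X\notin S_E$, then making $X$ constant changes $\|P_Df\|$ from $1$ to $0$. By (7), it leaves $\|P_{D'}f\|$ unchanged, again contradicting (8). So we may write $N(E)=M(D,E)$.

We next show that $N(D)=N(D')$. For any function $f$ of $S_D$, the adjoint of (7) gives $P_Ef=P_EP_{N(E)}f$. Since $N(E)\subseteq S_{D'}$, equation (7) shows that $P_Ef$ is a function of $M(E,D')=N(D')$. If $X\in N(D)\setminus N(D')$, it follows that $P_Ef=P_{S_E\setminus\{X\}}f$ for all such $f$ and all devices. This contradicts the witness for $X\in M(E,D)$.

Thus $N$ agrees on any two nodes joined by a walk of even length, so it is constant on cyclic classes. The class of $D$ determines the class of its neighbor $E$, and the condition follows. $\square$

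## 6 Discussion and Conclusions

Edge removal and edge addition offer the same guarantee about Nash equilibria, but different guarantees about learning. Edge removal always preserves stability. Edge addition presumes that the agents jointly refrain from using some information, and learning may undo that arrangement. For sunspots, under sufficient recall, Theorem 4.3 says exactly when it can. A game may be stable because its feedback loops cancel one another. A signal that travels better around one loop than another upsets the cancellation, as does a signal that turns the spectrum outside its convex hull.

The restriction to sunspots cannot simply be dropped from Theorem 5.4. Let $L$ and $B$ be independent fair signs, and let $Y$ be a sign with $\mathbb E[Y\mid L,B]=L(1+B)/4$. One agent sees $L$, chooses a sign $d$ and receives $deB$. Another sees $Y$, chooses a sign $e$ and receives $de$. Edge addition deletes both observations, and the reduced relevance graph is a two-cycle. In the reduced game the first agent is indifferent, so uniform play is stable under logit learning. In the original game, $\mathbb E[BY\mid L]=L/4$ and $\mathbb E[L\mid Y]=Y/4$, so $J$ has the eigenvalue $\beta/4$.

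Three questions remain open. The first is to characterize dynamic safety for all edge addition fixpoints. The second is to find a graphical test that covers arbitrary sunspot networks and arbitrary relevance graphs together, since Theorems 5.3 and 5.5 each restrict one of the two. The third concerns the learning rule. Our positive results hold for every penalty, but in sequential skeletons the necessity proof uses penalties that may couple information sets. We have not shown that the same criterion is necessary there for penalties that treat each information set separately.
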